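# Lower Bounds for Minimal Entailment in a Rational Extension of SROEL

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we study the limits of the ASP approach of Giordano and Theseider Dupré to minimal entailment in SROEL(⊓,×)ᴿT, a low complexity description logic with a typicality operator. They show that instance checking under T-minimal entailment is Π₂ᵖ-complete, and they extend their encoding to the minimization of the ranks of named individuals. We prove that this second minimization makes instance checking Π₃ᵖ-complete, and Θ₃ᵖ-complete with a single named individual. The proposed encoding is incomplete for it. Unless the polynomial hierarchy collapses, no polynomial-time encoding in ground normal programs with polynomial-time preferences is correct. For knowledge bases without nominals whose only role is the universal role, a fixed, sufficiently large bound on treewidth lowers each of these three complexities by exactly one level, so that none becomes polynomial unless P = NP. Finally, with t typicality concepts, T-minimal instance checking takes time t^t up to a polynomial factor, and under the Strong Exponential Time Hypothesis the exponent cannot be lowered to (1−ε)t.

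## 1 Introduction

Preferential extensions of description logics (DLs) express defeasible properties by inclusions T(C) ⊑ D, stating that the typical instances of C are instances of D. Their semantics is based on the ranked models of Lehmann and Magidor (1992), and nonmonotonic inferences are obtained by preferring models with low ranks (Giordano et al. 2015).

For the logic SROEL(⊓,×) (Krötzsch 2010), Giordano and Theseider Dupré (2016), cited below as GT16, introduce *T-minimal* models, which minimize the ranks of the concepts occurring under T. They prove a Small Rank theorem, classify instance checking as Π₂ᵖ-complete, and compute it in Answer Set Programming (ASP) with the preference framework *asprin* (Brewka et al. 2015). They also define *ABox minimization*, which selects among the T-minimal models those in which named individuals are most typical. This step is needed, for instance, to conclude that a given student has the properties of typical students. They propose to compute it by adding a preference of lower priority, and state no complexity bound for it.

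In this paper we show that ABox minimization costs a full level of the polynomial hierarchy: instance checking becomes Π₃ᵖ-complete. With only one individual name it is already Θ₃ᵖ-complete. A small example shows that the proposed preference loses conclusions. The lower bound shows that no other polynomial-time preference over a polynomial-time constructible ground normal program can replace it, unless the hierarchy collapses.

We then ask how far the computation of T-minimal entailment itself can be improved. GT16 report that their encoding scales less well when the TBox grows, and suggest exploiting modularity. A standard measure of modular structure is treewidth, and bounding it makes propositional circumscription and disjunctive ASP tractable (Gottlob et al. 2010). We prove that T-minimal entailment remains coNP-hard at constant treewidth. We also obtain matching upper bounds, with and without ABox minimization, when there are no nominals and the only role is the universal one.

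Last, the Small Rank theorem leaves about t^t candidate rankings for t typicality concepts. We show that t^{(1−o(1))t} of them can be minimal and that, under the Strong Exponential Time Hypothesis, enumerating them is essentially optimal.

All the lower bounds hold for knowledge bases without nominals, with the universal role as their only role, and with T occurring only in inclusions T(A) ⊑ B between concept names.

## 2 The logic SROEL(⊓,×)ᴿT

We recall the language of GT16. Concepts C and *extended concepts* D are given by

C ::= A | ⊤ | ⊥ | C ⊓ C | ∃R.C | ∃R.Self | {a},  D ::= C | T(C) | D ⊓ D | ∃R.D,

where A is a concept name, R a role name and a an individual name.

A knowledge base (KB) consists of a TBox of inclusions between extended concepts, an ABox of assertions D(a) and R(a,b), and an RBox. The RBox contains role inclusions, chains, conjunctions and concept products, subject to the restrictions of Krötzsch (2010). The product axiom ⊤ × ⊤ ⊑ U defines the universal role U. For KBs without T, satisfiability is decidable in polynomial time (Krötzsch 2010).

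A *ranked interpretation* M is a classical interpretation (Δ, ·ᴵ) together with a function k_M from Δ to the ordinals. The rank k_M(C) of a concept is the least rank of an instance of C, or ∞ if there is none. The instances of T(C) are the instances of C that have rank k_M(C). Models are defined as usual.

A *query* Q is an assertion D(a), where a belongs to the set N_K of individual names of K. We let C_{K,Q} be the set of concepts C such that T(C) occurs in K or Q, and we let t = |C_{K,Q}|. The *profile* of M is the pair (ρ_M, σ_M), where

ρ_M(C) = k_M(C) for C ∈ C_{K,Q},  σ_M(a) = k_M(aᴵ) for a ∈ N_K.

We call ρ_M the *ranking* of M. Functions are compared pointwise, and f < g means f ≤ g and f ≠ g. We call ρ *small* if its values are in {0,…,t−1,∞}, and σ *small* if its values are in {0,…,t}.

The following lemma is the Small Rank theorem of GT16, in a form which records that no rank increases.

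**Lemma 1.** *For each model M of K there is a model M′ of K, with the same classical interpretation and the same extension of T(C) for all C ∈ C_{K,Q}, such that k_{M′} ≤ k_M, the profile of M′ is small, and the ranks used in M′ form an initial segment of the natural numbers.*

Once the ranking is fixed, reasoning is classical.

**Lemma 2.** *Given K, Q and a small ρ, one can decide in polynomial time whether K has a model with ranking ρ. The same holds if a small σ is also prescribed, if the model must falsify Q, or both.*

The proofs are in Appendix A.

We use two syntactic restrictions. A KB is *simple* if T occurs only as the whole left-hand side of inclusions. It is *monadic* if it contains no nominals, no Self concepts and no role assertions, its only role is U, and its RBox is {⊤ × ⊤ ⊑ U}. Queries to monadic KBs are built with the same constructors. A query A(a), with A a concept name, is *atomic*.

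## 3 Minimal entailment and ABox minimization

Let T_{K,Q} be the set of concepts in C_{K,Q} that are nonempty in some model of K.

**Definition 1 (GT16).** A model M of K is

- *T-complete* if all concepts in T_{K,Q} are nonempty in M;
- *T-minimal* if it is T-complete and no T-complete model M′ has ρ_{M′} < ρ_M;
- *ABox-minimal* if it is T-minimal and no T-minimal model M′ has σ_{M′} < σ_M.

We write K ⊨_Tmin Q if Q holds in all T-minimal models, and K ⊨_ABox Q if it holds in all ABox-minimal models.

By Lemma 1, neither relation changes if rank functions are required to leave no gaps.

To compute ⊨_ABox, GT16 (Section 5) combine two Pareto preferences lexicographically, the first on ρ and the second on σ. Such a combination consults σ only when the two rankings are *equal*. Definition 1 also compares T-minimal models whose rankings are *incomparable*. The difference is visible on an example of GT16, extended by one assertion.

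**Example 1.** Let K contain

C × D ⊑ R, C ⊓ D ⊑ ⊥, T(⊤) ⊓ ∃R.T(⊤) ⊑ ⊥, T(C) ⊑ E, T(D) ⊑ E,

and the assertion C(a). Let Q be T(⊤)(a). The concepts C and D cannot both have rank 0, and the T-minimal models give (C, D) the ranks (0,1) or (1,0). In the first case a can have rank 0. Thus a has rank 0 in every ABox-minimal model, and K ⊨_ABox Q.

However, a model with ranks (1,0), in which a has rank 1, is lexicographically optimal: its ranking is minimal, and under that ranking a cannot be lower. This model falsifies Q, so the encoding does not derive Q.

The next theorem shows that the mismatch is not due to the particular preference chosen. As usual, Θᵖ_{i+1} is the class of problems solvable in polynomial time with one round of parallel queries to a Σᵖ_i oracle.

**Theorem 1.**

1. *Deciding K ⊨_ABox Q in SROEL(⊓,×)ᴿT is Π₃ᵖ-complete.*
2. *For each fixed c ≥ 1, the problem is Θ₃ᵖ-complete for KBs with at most c individual names.*

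*Both lower bounds hold for simple monadic KBs and atomic queries. The first holds even if all T-minimal rankings have values in {0,1,2}.*

The upper bounds are proved in Appendix B and the lower bounds in Appendix D.

**Corollary 1.** *Unless Σ₂ᵖ = Π₂ᵖ, there is no polynomial-time many-one reduction from ⊨_ABox, even with one individual name, to cautious reasoning over the optimal answer sets of ground normal programs under a polynomial-time decidable preference. The same holds for cautious reasoning over ground disjunctive programs without preferences.*

Indeed, both target problems are in Π₂ᵖ. For the first, guess an answer set falsifying the query and check its optimality with an NP oracle. For the second, see Eiter and Gottlob (1995).

## 4 Restricting the knowledge base

We first restrict the way in which symbols interact. Consider the graph whose vertices are the concept names and individual names of K and Q, two of them being adjacent if they occur together in an axiom or in Q. The *width* of (K, Q) is the treewidth of this graph.

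**Theorem 2.** *There is a constant w₀ such that, for every fixed w ≥ w₀, the following hold for monadic KBs and queries of width at most w.*

1. *Deciding K ⊨_Tmin Q is coNP-complete.*
2. *Deciding K ⊨_ABox Q is Π₂ᵖ-complete.*
3. *For each fixed c ≥ 1, deciding K ⊨_ABox Q is Θ₂ᵖ-complete for KBs with at most c individual names.*

*The lower bounds hold for simple KBs and atomic queries, and with pathwidth in place of treewidth.*

The proof is in Appendices B and D. The hardness comes from the fact that the rank of a single concept can name any clause of a formula, and so carries an unbounded amount of information across a small separator. Table 1 collects the results.

| | Arbitrary KBs | Monadic KBs of width ≤ w (w ≥ w₀) |
|---|---|---|
| ⊨_Tmin | Π₂ᵖ (GT16) | coNP |
| ⊨_ABox, at most c individual names | Θ₃ᵖ | Θ₂ᵖ |
| ⊨_ABox | Π₃ᵖ | Π₂ᵖ |

*Table 1. Complexity of instance checking. All entries are completeness results.*

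Cautious reasoning over ground disjunctive programs of bounded treewidth is tractable (Gottlob et al. 2010). Hence, unless P = NP, no polynomial-time encoding of ⊨_Tmin in such programs keeps the treewidth bounded on inputs of width at most w₀.

We next restrict the number t of typicality concepts. The Strong Exponential Time Hypothesis (SETH; Impagliazzo and Paturi 2001) implies that, for no δ > 0, satisfiability of CNF formulas χ with n variables is decidable in time 2^{(1−δ)n}·|χ|^{O(1)}.

**Theorem 3.**

1. *In SROEL(⊓,×)ᴿT, K ⊨_Tmin Q is decidable in time t^t·(|K|+|Q|)^{O(1)}.*
2. *Under SETH, for no ε > 0 is it decidable in time t^{(1−ε)t}·(|K|+|Q|)^{O(1)}, even for simple monadic KBs and atomic queries.*
3. *For infinitely many t there is a simple monadic KB of size t^{O(1)}, with t typicality concepts, whose T-minimal models have t^{(1−o(1))t} different rankings.*

The proof is in Appendix E.

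## 5 Models as solutions of rank programs

All our lower bounds use one translation. Its source language consists of Horn rules which may impose inequalities between ranks, and may observe that an imposed inequality is tight.

**Definition 2.** Let V be a finite nonempty set of *variables*. An *atom* is a propositional symbol or one of the *order atoms* [X≤Y], [X<Y], [X=Y], with X, Y ∈ V. A *rank program* Γ consists of:

- finitely many *rules* p₁,…,pₙ → p, where the pᵢ are atoms and p is ⊥ or an atom which is not an equality (a rule with n = 0 is a *fact*);
- a finite nonempty set N of individual names;
- finitely many *bounds* p ⇒ X ≤ a, where p is an atom, X ∈ V and a ∈ N.

An ordered pair (X,Y) is *used* if one of its three order atoms occurs in Γ. For each used pair, Γ tacitly contains the rules [X<Y] → [X≤Y] and [X<Y], [X=Y] → ⊥.

**Definition 3.** For s : V → ℕ, let Cl(s) be the least set closed under the rules of Γ and under the *observation rule*:

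if [X≤Y] ∈ Cl(s) and s(X) = s(Y), then [X=Y] ∈ Cl(s).

We call s a *solution* if ⊥ ∉ Cl(s) and s(X) ≤ s(Y) for all [X≤Y] ∈ Cl(s). We let σ_s(a) be the largest s(X) such that some bound p ⇒ X ≤ a has p ∈ Cl(s), or 0 if there is no such bound.

If s is a solution, every order atom in Cl(s) is true under s. Let Min(Γ) be the set of pointwise minimal solutions. Let Min_A(Γ) be the set of s ∈ Min(Γ) such that no s′ ∈ Min(Γ) has σ_{s′} < σ_s.

We associate with Γ a KB K(Γ). Its concept names are X and X° for X ∈ V, W_a for a ∈ N, and the atoms of Γ. Its RBox is {⊤ × ⊤ ⊑ U}, its ABox is {W_a(a) : a ∈ N}, and its TBox contains:

(1) T(X) ⊑ X°, for each X ∈ V;

(2) [X≤Y] ⊓ Y° ⊑ X, for each used pair;

(3) [X≤Y] ⊓ ∃U.(X° ⊓ Y°) ⊑ [X=Y], for each used pair;

(4) p₁ ⊓ … ⊓ pₙ ⊑ p, for each rule (the empty conjunction is ⊤);

(5) p ⊓ W_a ⊑ X, for each bound p ⇒ X ≤ a.

This KB is simple and monadic, and it has exactly |V| typicality concepts.

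**Proposition 1.** *Let Γ have a solution, let p be an atom of Γ and let a ∈ N. With respect to the query p(a):*

1. *the rankings of the T-minimal models of K(Γ) are the elements of Min(Γ);*
2. *K(Γ) ⊨_Tmin p(a) iff p ∈ Cl(s) for all s ∈ Min(Γ);*
3. *K(Γ) ⊨_ABox p(a) iff p ∈ Cl(s) for all s ∈ Min_A(Γ).*

The proof is in Appendix C.

Rank programs have no disjunction. A variable confined between two others may take an intermediate value, so that neither equality is observed. In Appendix D we obtain choices by counting. When a strict chain is as low as possible, it leaves no intermediate values, and all the solutions in which the chain is stretched lie above one harmless solution.

## 6 Conclusions and Related Work

We have determined the complexity of ABox minimization over T-minimal models, and we have shown that it exceeds what the encoding of GT16 can express unless the polynomial hierarchy collapses. One may retain the lexicographic preference, regarding it as a weaker semantics, or move to a formalism reaching the third level, such as ASP with quantifiers (Amendola et al. 2019). For T-minimal entailment alone, Theorems 2 and 3 limit what can be gained from tree decompositions and from a better search over rankings. We have not tried to optimize w₀, and the upper bounds of Theorem 2 do not cover nominals or further roles.

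The closest results are the Π₂ᵖ-completeness theorem of GT16 and the later work of Giordano and Theseider Dupré (2018). The latter proves Π₂ᵖ-hardness for the minimal canonical model semantics, which we do not consider, and computes the rational closure of simple KBs in polynomial time. Rational closure is also polynomial for nominal safe ELO⊥ (Casini et al. 2019). ABox minimization originates in the rational closure of the ABox for ALC (Giordano et al. 2015), where the underlying logic is already ExpTime-complete.

The difference between iterated and lexicographic minimization is known in circumscription. Cadoli et al. (2005) show that nesting climbs the polynomial hierarchy, while priorities do not. Theorem 1 establishes this effect for ranks, over a base logic without disjunction, and shows that one minimized individual suffices to leave the second level.

Our proofs use several known ideas. The blocks of Appendix D use the saturation technique of Eiter and Gottlob (1995). Rank programs resemble the ORD-Horn clauses of Nebel and Bürckert (1995), except that an equality can be observed only between comparable ranks. Large domains are known to defeat structural restrictions in quantified constraint satisfaction (Gottlob et al. 2005), and numbers have a similar effect in ASP with weight constraints (Pichler et al. 2014). Encoding assignments by permutations is a standard route to slightly superexponential lower bounds (Lokshtanov et al. 2018).

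## References

Amendola, G., Ricca, F. and Truszczynski, M. 2019. Beyond NP: Quantifying over answer sets. *TPLP 19*.

Beeri, C., Fagin, R., Maier, D. and Yannakakis, M. 1983. On the desirability of acyclic database schemes. *J. ACM 30*.

Bodlaender, H. 1996. A linear-time algorithm for finding tree-decompositions of small treewidth. *SIAM J. Comput. 25*.

Brewka, G., Delgrande, J., Romero, J. and Schaub, T. 2015. asprin: Customizing answer set preferences without a headache. *Proc. AAAI*.

Cadoli, M., Eiter, T. and Gottlob, G. 2005. Complexity of propositional nested circumscription and nested abnormality theories. *ACM TOCL 6*. arXiv:cs/0207072.

Casini, G., Straccia, U. and Meyer, T. 2019. A polynomial time subsumption algorithm for nominal safe ELO⊥ under rational closure. *Information Sciences 501*.

Eiter, T. and Gottlob, G. 1995. On the computational cost of disjunctive logic programming: Propositional case. *Ann. Math. Artif. Intell. 15*.

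Giordano, L., Gliozzi, V., Olivetti, N. and Pozzato, G. L. 2015. Semantic characterization of rational closure: From propositional logic to description logics. *Artif. Intell. 226*.

Giordano, L. and Theseider Dupré, D. 2016. ASP for minimal entailment in a rational extension of SROEL. *TPLP 16*. arXiv:1608.02450.

Giordano, L. and Theseider Dupré, D. 2018. Defeasible reasoning in SROEL: From rational entailment to rational closure. *Fundam. Inform. 161*. arXiv:1803.08885.

Gottlob, G., Greco, G. and Scarcello, F. 2005. The complexity of quantified constraint satisfaction problems under structural restrictions. *Proc. IJCAI*.

Gottlob, G., Pichler, R. and Wei, F. 2010. Bounded treewidth as a key to tractability of knowledge representation and reasoning. *Artif. Intell. 174*.

Impagliazzo, R. and Paturi, R. 2001. On the complexity of k-SAT. *J. Comput. Syst. Sci. 62*.

Krötzsch, M. 2010. Efficient inferencing for OWL EL. *Proc. JELIA*.

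Lehmann, D. and Magidor, M. 1992. What does a conditional knowledge base entail? *Artif. Intell. 55*.

Lokshtanov, D., Marx, D. and Saurabh, S. 2018. Slightly superexponential parameterized problems. *SIAM J. Comput. 47*.

Nebel, B. and Bürckert, H.-J. 1995. Reasoning about temporal relations: A maximal tractable subclass of Allen's interval algebra. *J. ACM 42*.

Pichler, R., Rümmele, S., Szeider, S. and Woltran, S. 2014. Tractable answer-set programming with weight constraints: Bounded treewidth is not enough. *TPLP 14*.

Stockmeyer, L. 1976. The polynomial-time hierarchy. *Theor. Comput. Sci. 3*.

Wagner, K. 1990. Bounded query classes. *SIAM J. Comput. 19*.

## Appendix A. Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** Let S be the set of ranks in M of the nonempty concepts of C_{K,Q}, and let k_{M′}(x) = |{r ∈ S : r < k_M(x)}|. Then k_{M′}(x) ≤ k_M(x) and k_{M′}(x) ≤ |S| ≤ t. The nonempty concepts of C_{K,Q} receive exactly the ranks 0,…,|S|−1.

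Let x be an instance of C ∈ C_{K,Q}. Since k_M(C) ∈ S, we have k_{M′}(x) = k_{M′}(C) iff k_M(x) = k_M(C). Hence T(C) keeps its extension, and so does every extended concept in K and Q. ∎

It follows that T-minimal models have small rankings, and that ABox-minimal models have small profiles.

**Proof of Lemma 2.** Take new concept names B₀,…,B_t and let B₋₁ = ⊥. In K and Q, replace T(C) by C ⊓ B_{ρ(C)} if ρ(C) is finite, and by ⊥ otherwise. Then add:

- Bᵢ ⊑ Bᵢ₊₁, for 0 ≤ i < t;
- C ⊑ ⊥, if ρ(C) = ∞;
- C ⊓ B_{ρ(C)−1} ⊑ ⊥ and (C ⊓ B_{ρ(C)})(c_C), with c_C a new name, if ρ(C) is finite;
- B_{σ(a)}(a) and {a} ⊓ B_{σ(a)−1} ⊑ ⊥ for each a ∈ N_K, if σ is prescribed;
- {a} ⊓ D ⊑ ⊥, if the translated query D(a) must be false.

A ranked model of the required kind gives a classical model of this KB, by interpreting Bᵢ as the set of elements of rank at most i and c_C as a typical C. (Names need not denote distinct elements.)

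Conversely, in a classical model let the rank of x be the least i with x ∈ Bᵢᴵ, or t+1 if there is none. The added axioms give the prescribed ranks, and each T(C) coincides with its replacement. The problem is thus reduced to classical satisfiability in SROEL(⊓,×). ∎

## Appendix B. Upper bounds for Theorems 1 and 2

In the *range problem* we are given K, Q, a subset of {0,…,t−1,∞} for each C ∈ C_{K,Q}, and a subset of {0,…,t} for each a ∈ N_K. We ask whether K has a model whose profile takes its values in these subsets. The instance may also require that the model falsifies Q. By Lemma 2, the range problem is in NP.

**Lemma 3.** *For fixed w, the range problem for monadic KBs and queries of width at most w is in P.*

*Proof.* We first remove individuals. For each a ∈ N_K take a new concept name I_a, and replace each assertion D(a) by I_a ⊑ D. If Q = D(a) must be false, add I_a ⊓ D ⊑ ⊥. Transfer the condition on the rank of a to the rank of I_a. The new problem is equivalent: in one direction let I_a denote {aᴵ}, and in the other let a denote a typical I_a.

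We are left with inclusions and with conditions on ranks of concepts. After renaming a to I_a in the graph of (K,Q), the names in each inclusion or condition form a clique. Replacing k_M by min(k_M, t) preserves all of them, so we may assume that all ranks are at most t.

*Tables.* For a set Σ of concept names, a *Σ-table* is a nonempty set S ⊆ 2^Σ × {0,…,t}. We regard it as a ranked interpretation with domain S, in which the row (u,r) has rank r and belongs exactly to the names in u.

The *projection* of an interpretation on Σ is obtained by mapping each element to the pair formed by its names in Σ and its rank. This map is onto and preserves ranks. By induction, it preserves membership and non-membership in all monadic extended concepts over Σ. An interpretation and its projection therefore satisfy the same inclusions and conditions over Σ.

Call S *closed* if, whenever x = (u,r) and y = (v,r′) are in S with r < r′, all the rows z = (u ∩ v, r″) with r < r″ ≤ t are in S. Suppose that we add one such missing row z to a table. We claim that, for each monadic extended concept D, the old rows keep their membership in D, and

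z ∈ D iff x ∈ D and y ∈ D.

This is immediate for names, ⊤, ⊥ and conjunctions. For ∃U.D, the induction hypothesis shows that D is nonempty after the addition iff it was before, so ∃U.D holds everywhere in both tables or nowhere in both. For T(C), if z ∈ C then x ∈ C, and x has lower rank than z. So the rank of C is unchanged and z ∉ T(C). Also, x and y are not both in T(C), as their ranks differ. This proves the claim.

Adding z thus preserves all inclusions and concept ranks. Repeating this step, we see that if there is a model meeting the conditions, then some closed table is one.

Projections of closed tables are closed. In a closed table, the set of ranks paired with a given u is empty, a singleton, or of the form {r,…,t}. Hence there are at most (2t+3)^{2^{|Σ|}} closed Σ-tables, and for |Σ| ≤ w+1 they can be listed in polynomial time.

*The algorithm.* Compute a tree decomposition of width at most w (Bodlaender 1996), with bag Σ_p at node p. We look for closed Σ_p-tables S_p such that each S_p satisfies the inclusions and conditions over Σ_p, and the tables at adjacent nodes have the same projection on the intersection of their bags. The existence of such a family is decided bottom-up in polynomial time.

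If a model exists, the projections of a closed one form such a family. Conversely, given a family, we use the standard argument for acyclic joins (Beeri et al. 1983). Let S consist of all rows (u,r) such that (u ∩ Σ_p, r) ∈ S_p for every p. Any row of S_p extends to a row of S. To see this, move away from p and choose at each node a row which agrees with the row of the preceding node on the rank and on the shared names. The choices are consistent because the bags containing a given name form a subtree.

So the projection of S on Σ_p is S_p. Every inclusion and condition lies within some bag, and hence holds in S. ∎

**The upper bounds.** Let i = 2 for arbitrary KBs, and i = 1 for monadic KBs of width at most w. With an oracle for the range problem, we can compute T_{K,Q} in polynomial time.

With the same oracle we can decide whether a small (ρ,σ) is the profile of a T-minimal model, or of a T-minimal model falsifying Q. We check that ρ is finite on T_{K,Q} and that a suitable model with this profile exists. Then, for each C ∈ T_{K,Q}, we check that no model has a ranking ρ′ ≤ ρ with ρ′(C) < ρ(C); by Lemma 1, models with small profiles suffice here. These tests are in P^NP for i = 2, and in P for i = 1.

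Guessing a profile now shows that K ⊭_Tmin Q is in Σᵖ_i. Likewise, for a small σ, the existence of a T-minimal model M′ with σ_{M′} < σ is in Σᵖ_i. To verify K ⊭_ABox Q, guess a small profile (ρ,σ) of a T-minimal model falsifying Q and check that no such M′ exists. Hence ⊨_ABox is in Πᵖ_{i+1}.

With at most c individual names there are at most (t+1)^c small functions σ. For each of them we ask, in parallel, whether it belongs to a T-minimal model, and whether it belongs to a T-minimal model falsifying Q. These are Σᵖ_i queries. Q is entailed iff no minimal σ of the first kind is also of the second kind. Hence the problem is in Θᵖ_{i+1}. ∎

## Appendix C. Proof of Proposition 1

*(a) Each solution s gives a model M_s with profile (s, σ_s), in which an atom denotes the whole domain if it is in Cl(s), and the empty set otherwise.*

Take the domain {0,…,max s}, with j of rank j and U total. Interpret the atoms as stated, X as {j : j ≥ s(X)}, X° as {s(X)}, a as σ_s(a), and W_a as {σ_s(a)}. Inclusion (1) holds by construction, (2) because s is a solution, and (3) by the observation rule. Inclusion (4) holds because Cl(s) is closed and does not contain ⊥, and (5) by the definition of σ_s.

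As Γ has a solution, it follows that T_{K,Q} = V.

*(b) Let M be a model whose ranking s has only finite values. Then every atom in Cl(s) denotes the whole domain, s is a solution, and σ_s ≤ σ_M.*

Suppose first that [X≤Y] denotes the whole domain, and take a typical instance y of Y. By (1) and (2), y is an instance of Y° and of X, so s(X) ≤ s(Y). If s(X) = s(Y), then y is a typical X, hence an instance of X° ⊓ Y°, and by (3) the atom [X=Y] denotes the whole domain.

Together with (4), this shows by induction on derivations that all members of Cl(s) denote the whole domain. In particular ⊥ ∉ Cl(s), and s is a solution. Finally, (5) gives σ_s ≤ σ_M.

Item 1 follows from (a), (b) and Lemma 1. For item 2, if p ∈ Cl(s) then p(a) holds in every model with ranking s, and if p ∉ Cl(s) then p(a) fails in M_s.

For item 3, let M be ABox-minimal, with ranking s. Since M_s is T-minimal and σ_s ≤ σ_M, we have σ_M = σ_s. Comparing M with the models M_{s′}, for s′ ∈ Min(Γ), gives s ∈ Min_A(Γ).

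Conversely, let s ∈ Min_A(Γ). A T-minimal model M′ with σ_{M′} < σ_s would have a ranking s′ ∈ Min(Γ) with σ_{s′} ≤ σ_{M′} < σ_s, which is impossible. So M_s is ABox-minimal, and we conclude as for item 2. ∎

## Appendix D. Lower bounds for Theorems 1 and 2

### D.1 Framed programs

A *framed program of height m ≥ 1* has variables L₀,…,L_m and H, with the facts [L_{j−1}<L_j] for 1 ≤ j ≤ m, and [L_m≤H]. Each further variable is either *Boolean* or *numeric*. A Boolean variable b has the facts [L₀≤b] and [b≤L₁]. A numeric variable X has the fact [X≤H]. We abbreviate

on = [L_m=H],  b⁰ = [L₀=b],  b¹ = [b=L₁].

Apart from these facts and the tacit rules, every rule must have a body consisting of *on* and of atoms b⁰, b¹. We call such rules *guarded*.

An assignment s is *proper* if s(L_j) = j for all j, s(H) = m, the Boolean variables have values in {0,1}, and the numeric variables have values in {0,…,m}. For a proper s we have on ∈ Cl(s), and bⁱ ∈ Cl(s) iff s(b) = i. Therefore a proper s is a solution iff it satisfies, as ordinary implications, the guarded rules whose head is ⊥ or an order atom.

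The *idle* assignment d has d(L_j) = j, d(H) = m+1, and value 0 on all other variables.

**Lemma 4.** *In a framed program, d is a solution, and Min(Γ) consists of the solutions that are minimal among the proper ones and possibly of d.*

*Proof.* The assignment d satisfies the facts. No guarded rule applies to it, because on ∉ Cl(d). So d is a solution.

Every solution s has s(L_j) ≥ j and s(H) ≥ m. If s(H) = m, the facts force s to be proper. Otherwise s ≥ d, and s is not below any proper solution. ∎

The reduction in Appendix B of GT16 assumes that its concept H has rank 1 in every T-minimal model. This can fail: for the clauses p₁ and ¬p₁ ∨ p₂, the ranks (2,1,0) for their concepts (H,P₁,P₂) are T-minimal. We therefore do not build on that reduction. Its conclusion, Π₂ᵖ-hardness, is correct and also follows from (R1) below.

### D.2 Tests and blocks

Let P be a property of truth assignments to a nonempty set of Boolean *input* variables. A *test* for P consists of a set Z of new Boolean and numeric variables and a set of rules. Their bodies consist of atoms b⁰ and b¹, with b an input or in Z. Their heads are ⊥ or strict inequalities over Z. We require that P(α) holds iff α can be extended to Z so as to satisfy all the rules as implications, with Boolean values in {0,1} and numeric values in {0,…,m}.

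For a literal ℓ, let ⟨ℓ⟩ be b¹ if ℓ = b, and b⁰ if ℓ = ¬b. We use two tests.

**Test I**, for the property ∃z φ, where φ is a CNF over the inputs and the variables z. The height m is arbitrary. The variables z are Boolean and form Z. For each clause ℓ₁ ∨ … ∨ ℓₙ there is a rule ⟨¬ℓ₁⟩,…,⟨¬ℓₙ⟩ → ⊥.

**Test II**, for the property ¬ψ, where ψ = γ₀ ∧ … ∧ γ_m is a CNF over the inputs. The set Z contains a numeric variable J and, for each input v and 0 ≤ j ≤ m, a numeric variable E_{v,j} and a Boolean variable e_{v,j}. The rules are

→ [E_{v,j−1}<E_{v,j}]  for 1 ≤ j ≤ m,

and, for each literal ℓ on v that occurs in γ_j,

⟨ℓ⟩, e_{v,j}⁰ → [J<E_{v,j}],  ⟨ℓ⟩, e_{v,j}¹ → [E_{v,j}<J].

The first rules force E_{v,j} = j. The others can be satisfied, by a choice of the e_{v,j}, iff J differs from every j such that γ_j contains a true literal. So the rules are satisfiable iff some clause is false. Each input has its own copy E_{v,0},…,E_{v,m} of the scale of ranks, and this keeps the width bounded.

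The *block* of a test has as variables the inputs v, a Boolean copy v′ of each input, the variables of Z, and a Boolean *flag* f. Its rules are:

(B1) on, vⁱ, (v′)ⁱ → ⊥, for each input v and i ∈ {0,1};

(B2) the rules of the test, with on and f⁰ added to their bodies;

(B3) on, f¹ → [L₁≤z] for Boolean z ∈ Z, and on, f¹ → [H≤z] for numeric z ∈ Z.

A *block solution* is an assignment to the variables of the block, in the proper ranges, satisfying these rules when L_j = j and H = m.

**Lemma 5.** *For each input assignment α there is a minimal block solution extending α. Every such solution has f = 0 if P(α) holds, and f = 1 otherwise.*

*Proof.* By (B1), v′ = 1 − v, so comparable block solutions have the same inputs. Fix α. By (B3) there is exactly one block solution extending α with f = 1, and it gives every variable of Z its largest value. It is therefore strictly above every block solution extending α with f = 0. By (B2), one of the latter exists iff P(α) holds. ∎

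Suppose a framed program consists of blocks on disjoint variables, and possibly of bounds and guarded rules with propositional heads. Then its minimal proper solutions are obtained by choosing a minimal block solution independently in each block.

### D.3 The reductions

We use Proposition 1 and Lemmas 4 and 5 throughout. For CNF formulas φ, the truth of ∀v∃z φ is Π₂ᵖ-complete, and the truth of ∀x∃y∀z ¬φ is Π₃ᵖ-complete (Stockmeyer 1976).

**(R1) T-minimal entailment.** Take one block, N = {a}, no bounds, and the query f⁰(a). Since f⁰ ∈ Cl(d), we have

K(Γ) ⊨_Tmin f⁰(a) iff P(α) holds for all α.

Test I gives Π₂ᵖ-hardness. With Test II the right-hand side says that ψ is unsatisfiable, which gives coNP-hardness.

**(R2) ABox minimization.** Take one block whose inputs are divided into x and y, with x nonempty. For each b ∈ {f} ∪ {v, v′ : v ∈ x}, introduce an individual a_b and the bound

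b⁰ ⇒ L₁ ≤ a_b.

Then σ_s(a_b) = 1 − s(b), both for proper s and for s = d. The function σ_d is constantly 1, so by (B1) it is strictly above σ_s for every proper solution s. Hence d ∉ Min_A(Γ).

For proper solutions s and s′, we have σ_{s′} < σ_s iff they agree on x, s′(f) = 1 and s(f) = 0. So Min_A(Γ) contains a solution with f = 0 iff, for some assignment to x, all minimal proper solutions extending it have f = 0. By Lemma 5 this means ∃x∀y P(x,y). Therefore

K(Γ) ⊨_ABox f¹(a_f) iff ∀x∃y ¬P(x,y).

With Test I the right-hand side is ∀x∃y∀z ¬φ, which gives Π₃ᵖ-hardness. Taking m = 1, all minimal solutions have values in {0,1,2}. With Test II the right-hand side is ∀x∃y ψ, which gives Π₂ᵖ-hardness.

**(R3) One individual.** We use the following result (Wagner 1990; see also Cadoli et al. 2005, proof of Theorem 3.1 in the arXiv version). Given instances Φ₁,…,Φ_q of a Πᵖ_i-complete problem, with q even, such that the positive instances are exactly Φ₁,…,Φ_r for some r ∈ {0,…,q}, it is Θᵖ_{i+1}-hard to decide whether r is odd.

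As in (R1), write Φ_h as "P_h(α) holds for all α", using Test I for i = 2 and Test II for i = 1. Choose a common height m ≥ q, repeating clauses in Test II as needed. Take q disjoint blocks with flags f₁,…,f_q, let N = {a}, and add

f_h⁰ ⇒ L_h ≤ a  for 1 ≤ h ≤ q,  on, f_h⁰, f_{h+1}¹ → G  for odd h,

where G is a propositional atom.

For proper s, σ_s(a) is the largest h with s(f_h) = 0, or 0 if there is none. Also, σ_d(a) = q. In each minimal proper solution the flags f₁,…,f_r are 0, and in some such solution all the other flags are 1. So the least value of σ_s(a) on Min(Γ) is r, and the proper members of Min_A(Γ) are the minimal proper solutions in which f_h = 0 exactly for h ≤ r.

These solutions derive G iff r is odd. If r is odd, then r < q, and so d ∉ Min_A(Γ). Hence K(Γ) ⊨_ABox G(a) iff r is odd. This gives Θ₃ᵖ-hardness with Test I, and Θ₂ᵖ-hardness with Test II.

### D.4 Width

It remains to bound the pathwidth of the instances built with Test II. Let q be the number of blocks, so that q = 1 in (R1) and (R2). For h = 1,…,q, for each input v of block h, and for j = 0,…,m, nested in this order, list the set

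{f_h, J_h, v, v′, E_{v,j−1}, E_{v,j}, e_{v,j}, L_h, L_{h+1}, f_{h+1}},

omitting variables that do not exist. Here J_h is the variable J of block h. Continue the list with the sets {L_j, L_{j+1}} for q < j < m. Finally, add L₀, L₁, L_m and H to every set.

Each set has at most 14 variables, and the sets containing a given variable are consecutive. The variables of any rule or bound lie together in one set.

Replace each set by the bag containing:

- the names X and X° for its variables;
- the order atoms over pairs of its variables;
- the symbols a_b and W_{a_b} for its variables b, when they exist;
- the symbols a, W_a and G, when they exist.

The bags containing an order atom form the intersection of two intervals, and so are consecutive. The symbols of each axiom of K(Γ), and those of the query, lie in one bag. We thus have a path decomposition whose bags have at most 4·14 + 3·14² + 3 symbols. Together with Appendix B, this proves Theorems 1 and 2. ∎

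## Appendix E. Proof of Theorem 3

**Item 1.** There are (t+1)^t ≤ 3t^t small rankings. By Lemma 2 we determine which of them belong to a model, and which belong to a model falsifying Q. By Lemma 1 this also gives T_{K,Q}.

Now scan, in lexicographic order, the small rankings that are finite exactly on T_{K,Q}. Mark ρ as *dominated* if lowering one of its finite values by 1 gives a ranking that belongs to a model or is already marked. The T-minimal rankings are the unmarked ones that belong to a model. Q is entailed iff none of them belongs to a model falsifying Q.

**A program for permutations.** For g ≥ 2 and r ≥ 1, let Γ_{g,r} have variables L_j and X_{h,i}, where 1 ≤ h ≤ r and 0 ≤ i, j < g. Let N = {a}, with no bounds. The facts are [L_{j−1}<L_j] and [L₀≤X_{h,i}]. For i ≠ i′ and j < g−1 there is the rule

[L_j=X_{h,i}], [L_j≤X_{h,i′}] → [L_{j+1}≤X_{h,i′}].  (∗)

For a tuple π = (π₁,…,π_r) of permutations of {0,…,g−1}, let s_π(L_j) = j and s_π(X_{h,i}) = π_h(i). By induction on j,

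[L_j≤X_{h,i}] ∈ Cl(s_π) iff π_h(i) ≥ j.

Hence s_π is a solution, and it derives [L_j=X_{h,i}] iff π_h(i) = j.

We show that s_π is minimal. Let s ≤ s_π be a solution, so that s(L_j) = j. We prove by induction on j that Cl(s) contains [L_j≤X_{h,i}] whenever π_h(i) ≥ j. For j = 0 these atoms are facts. Assume the claim for j, and let π_h(i) = j. Then j ≤ s(X_{h,i}) ≤ s_π(X_{h,i}) = j, so [L_j=X_{h,i}] is observed. If j < g−1, rule (∗) gives the claim for j+1. The same inequalities show that s = s_π.

**Item 3.** By Proposition 1, K(Γ_{g,r}) has t = (r+1)g typicality concepts and at least (g!)^r T-minimal rankings. Its size is polynomial in t. For r = ⌈log g⌉, with logarithms in base 2, we have r·log g! = (1−o(1))·t·log t.

**Item 2.** Fix 0 < ε < 1 and let r = ⌈1/ε⌉. Given a CNF χ with n variables, let g ≥ 2 be least with r⌊log g!⌋ ≥ n.

Number the permutations of {0,…,g−1} lexicographically from 0. A tuple π *encodes* the assignment obtained by concatenating the ⌊log g!⌋ low-order bits of the numbers of π₁,…,π_r and keeping the first n bits. Every assignment is encoded by some tuple, and decoding takes polynomial time.

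We can therefore construct in polynomial time a Boolean circuit, with inputs e(h,i,j), which accepts the permutation matrices of π iff the assignment encoded by π satisfies χ. Here e(h,i,j) stands for π_h(i) = j. We modify the circuit in three steps, none of which changes its value on permutation matrices:

1. move all negations to the inputs, doubling the gates;
2. replace ¬e(h,i,j) by the disjunction of the e(h,i′,j) with i′ ≠ i;
3. conjoin the output with ⋀_{h,j} ⋁_i e(h,i,j).

The circuit is now monotone. Write it as Horn rules, with a propositional atom for each gate, with [L_j=X_{h,i}] for the input e(h,i,j), and with output atom *acc*. Let Γ consist of Γ_{g,r}, these rules, a new variable F, the fact [L₀≤F], and the rule acc → [L₀<F]. Every s_π, extended by F = 1, is a solution of Γ.

Let p be the atom [L₀=F]. We claim that K(Γ) ⊭_Tmin p(a) iff χ is satisfiable.

Suppose π encodes a satisfying assignment, and let s extend s_π by F = 1. A solution below s restricts to a solution of Γ_{g,r}, and so agrees with s_π. It therefore derives acc and has F = 1. So s is minimal, and p ∉ Cl(s).

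Conversely, let s be a minimal solution with p ∉ Cl(s), so that s(F) > s(L₀). If acc ∉ Cl(s), lowering F to s(L₀) adds only p to the closure and gives a smaller solution. Hence acc ∈ Cl(s).

By step 3, for all h and j some atom [L_j=X_{h,i}] is derived. Derived equalities are true and the values s(L_j) are distinct, so for each h an index i serves at most one j. There are g indices and g values of j. The derived equalities therefore form the permutation matrices of a tuple π. The circuit accepts them, so χ is satisfiable. This proves the claim.

The KB K(Γ) has size polynomial in |χ|, and it has t = (r+1)g + 1 typicality concepts. By the choice of g, we have r·g·log g = (1+o(1))n. Hence t·log t ≤ (1+ε+o(1))n.

An algorithm with running time t^{(1−ε)t}·(|K|+|Q|)^{O(1)} would thus decide the satisfiability of χ in time 2^{(1−ε²+o(1))n}·|χ|^{O(1)}, contradicting SETH. ∎
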